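# Distribution-Free Sample-Based Testing of Proper Order Properties Has Exponent 1 − 1/r or 1

Claude

*Autonomous unpublished manuscript*

## Abstract

An *order property* is a set of real sequences that is closed under deleting entries, repeating entries, and order-preserving changes of values. It is *proper* if it excludes some sequence with distinct entries. Examples include monotonicity, $k$-modality, and avoidance of any nonempty family of permutations, finite or infinite.

We determine which powers of the length $n$ can arise as the sample complexity of testing a fixed proper order property. The exponent is always one of
$$0,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \ldots,\quad\text{or }1,$$
and each of these occurs. It is the same for distribution-free testing with one-sided or two-sided error, and for one-sided error testing under the uniform distribution.

If $2^{\mathrm{poly}(1/\epsilon)}n^{1-\gamma}$ samples suffice for distribution-free testing, for some $\gamma>0$, we obtain more. Every $\epsilon$-far input contains a violation whose size does not depend on $n$. Moreover, for small fixed $\epsilon$ the complexity is $\Theta(n^{1-1/h})$, where $h$ is a Helly-type number of the property. In contrast, for general classes of Boolean functions, with $n$ the support size of the distribution, every exponent in $(1/2,1)$ occurs.

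**Keywords and phrases** Sample-based property testing, Distribution-free property testing, Hereditary properties, Forbidden order patterns

## 1 Introduction

Many of the properties of sequences studied in property testing depend only on the relative order of the entries. Among them are monotonicity [6], $k$-modality [17], and freeness from a fixed pattern [14, 1, 15]. In this work we ask what can be said about all such properties at once, when the tester sees only random samples.

Two sequences $\sigma,\tau$ of equal length are *order-isomorphic* if $\sigma_i<\sigma_j\iff\tau_i<\tau_j$ for all $i,j$. A set $\mathcal P$ of finite real sequences is an *order property* if it contains the sequences of length one and is closed under three operations:

- deleting an entry;
- replacing an entry by two adjacent copies of it;
- passing to an order-isomorphic sequence.

We call $\mathcal P$ *proper* if some sequence with pairwise distinct entries is not in $\mathcal P$. Every nonempty family of permutations of length at least two defines a proper order property, namely having no subsequence order-isomorphic to a member of the family. The property of being $k$-modal, that is, of changing direction at most $k$ times, is another example.

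In the distribution-free sample-based model [10], the tester receives pairs $(i,\sigma_i)$, where the indices are drawn independently from an unknown distribution $p$ on $[n]$. It must accept if $\sigma\in\mathcal P$. It must reject if $(\sigma,p)$ is $\epsilon$-*far*, meaning that every member of $\mathcal P$ of length $n$ differs from $\sigma$ on a set of $p$-weight more than $\epsilon$. Each requirement should hold with probability at least $2/3$. A tester has *one-sided error* if it always accepts members of $\mathcal P$.

Ron and Rosin [17] proved that testing $k$-modality with one-sided error takes $\sqrt{kn}/\epsilon$ samples, up to a factor of $O(\log k)$. Two features of their result motivate this paper. First, for fixed $k$ the exponent is $1/2$, although a violation has $k+3$ entries. The reason is that a violation can be assembled from pairs that are found separately. Second, when $k$ grows polynomially with $n$, their bound passes through every exponent between $1/2$ and $1$. One might therefore expect that a single property with infinitely many forbidden patterns can imitate a growing $k$, and have any exponent at all. This leads to the following question.

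> Which powers of $n$ can be the sample complexity of testing a fixed order property, and what feature of the property selects the power?

### 1.1 Our results

Fix $\mathcal P$. Let $s_1(n,\epsilon)$ and $s_2(n,\epsilon)$ be its distribution-free sample complexities with one-sided and two-sided error. Let $s_U(n,\epsilon)$ be its one-sided error sample complexity under the uniform distribution. The *exponent* of such a function $s$ is the infimum of all $\beta\ge0$ such that $s(n,\epsilon)=O(n^\beta)$ for every fixed $\epsilon>0$.

Our main result is that the only exponents below $1$ are those of the birthday problem for $r$-fold collisions.

**Theorem 1.1.** *For every proper order property, $s_1$, $s_2$ and $s_U$ have the same exponent. It equals $1-1/r$ for an integer $r\ge1$, or it equals $1$. Each of these values is attained.*

For instance, a tester that uses $O_\epsilon(n^{0.66})$ samples can always be replaced by one that uses $n^{1/2+o(1)}$ samples. The theorem makes no assumption on the number or lengths of the forbidden patterns, or on the dependence on $\epsilon$.

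Under a mild assumption on that dependence, we remove the $o(1)$ and identify $r$. Call a set $B$ of indices a *witness* if the subsequence $\sigma_{|B}$ is not in $\mathcal P$.

- $\mathcal P$ has *bounded witnesses* if for every $\epsilon$ there is an $\ell(\epsilon)$ such that, for every $\epsilon$-far pair $(\sigma,p)$, the support of $p$ contains a witness of size at most $\ell(\epsilon)$.
- The *Helly number* $h(\mathcal P)$ is the least $r\ge1$ for which the following holds. For every $\ell$ there is an $R$ such that, given any witnesses $B_1,\dots,B_R$ of size at most $\ell$ in one sequence, one can select at most $r$ indices from each $B_i$ so that the selected indices together form a witness. The sets $B_i$ may overlap or coincide. If there is no such $r$, then $h(\mathcal P)=\infty$.

The name refers to the analogy with the colorful Helly theorem of Lovász.

**Theorem 1.2.** *Let $\mathcal P$ be a proper order property with $s_2(n,\epsilon)\le 2^{\mathrm{poly}(1/\epsilon)}n^{1-\gamma}$ for some $\gamma>0$.*

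1. *$\mathcal P$ has bounded witnesses, with $\ell(\epsilon)\le2^{\mathrm{poly}(1/\epsilon)}$. If $s_2(n,\epsilon)\le\mathrm{poly}(1/\epsilon)\,n^{1-\gamma}$, then $\ell(\epsilon)\le\mathrm{poly}(1/\epsilon)$.*
2. *The number $h=h(\mathcal P)$ is finite. For every sufficiently small fixed $\epsilon$, each of $s_1,s_2,s_U$ is $\Theta(n^{1-1/h})$, with constants depending on $\mathcal P$ and $\epsilon$.*

When there are finitely many forbidden patterns, we also determine the dependence on $\epsilon$. Here the patterns may contain equal entries, as they do for $k$-modality.

**Theorem 1.3.** *Let $\mathcal P$ be a proper order property defined by finitely many forbidden patterns. Then $h=h(\mathcal P)$ is finite and can be computed from the patterns. For sufficiently large $n$ and sufficiently small $\epsilon$, both $s_1$ and $s_2$ are $\Theta(n^{1-1/h}/\epsilon)$. If also $\epsilon\ge1/n$, then $s_U=\Theta(n^{1-1/h}/\epsilon^{1/h})$. The constants and thresholds depend only on $\mathcal P$.*

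The rates $\sqrt n/\epsilon$ and $\sqrt{n/\epsilon}$ of [17] for fixed $k$ are the case $h=2$. We do not optimize the dependence on $\mathcal P$, and so do not improve their dependence on $k$.

Our last result shows that Theorem 1.1 relies on the structure of sequences and is not a general fact about sampling.

**Theorem 1.4.** *For every $\beta\in(1/2,1)$ there is a class of Boolean functions on a countable domain with the following property. Its one-sided error sample complexity, over distributions with support size at most $n$, is at most $\mathrm{poly}(1/\epsilon)\,n^\beta\log(2n)$, and is $\Omega(n^\beta)$ for $\epsilon=1/10$.*

We leave open whether properness is needed in Theorem 1.1, whether the growth assumption is needed in Theorem 1.2, and which exponents occur for two-sided error under the uniform distribution.

### 1.2 Techniques

**Rounding the exponent down.** Suppose that $O_\epsilon(n^\beta)$ samples suffice, where $\beta<r/(r+1)$. We view $\sigma$ as a set of points in the plane, and divide it into rows and columns of weight about $1/N$. Points that share a row or a column are linked, and so every set splits into clusters. Call a set *safe at scale $N$* if it contains no witness whose clusters all have at most $r$ points.

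The main step shows that a set that is safe at scale $N$ becomes safe at scale $N^{1+\delta}$ after a small deletion. To see this, choose one representative for every type of small cluster in the finer grid. By the Marcus–Tardos theorem, after a small deletion there are only $O(N^{1+\delta})$ types. We apply the assumed tester to the representatives alone. Its sample is too small to contain $r+1$ linked points of the coarser grid, so by safety it is likely to accept. Hence the representatives are close to $\mathcal P$, and this tells us which few types to remove.

At a fine enough scale no points are linked, and a safe set satisfies $\mathcal P$. Consequently a far input already has a witness with small clusters at a very coarse scale. A sample can find these clusters one at a time, each through an $r$-fold collision.

**The exact bound.** The successive scales grow doubly exponentially. Under the assumption of Theorem 1.2, the deletions at all scales have a small sum, so the starting scale can be independent of $n$. This gives bounded witnesses. The Helly number then says how many points of each witness must be sampled together.

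**The lower bounds.** We use many witnesses whose small subsets cannot be combined into a witness. To handle two-sided error, we match moments by extrapolating from empirical distributions.

### 1.3 Related results

The idea of assembling a long violation from independently sampled short pieces comes from Ron and Rosin [17]. They construct the pieces explicitly for $k$-modality, whereas we deduce the existence of pieces from the existence of a tester.

Newman, Rabinovich, Rajendraprasad and Sohler [14] introduced the testing of forbidden patterns. They showed that $O(n^{1-1/\ell}/\epsilon^{1/\ell})$ uniform samples suffice for a pattern of length $\ell$. Ben-Eliezer and Canonne [1] exhibited single patterns whose one-sided non-adaptive *query* complexity has any prescribed exponent $1-1/r$, and proposed the study of families of patterns.

Newman and Varma [15] test freeness from a fixed permutation with $n^{o(1)}$ adaptive queries. We take three ideas from their work: the grid and its connected components, the recombination of components, and the use of the Marcus–Tardos theorem [13] to discard crowded rows and columns.

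Our sampling claim is a variant of the birthday lemma for hypergraphs of Chen, Fei and Patel [4], which extends an argument of Dolev and Ron [5]; see also Fei [7]. Moment matching for support size appears in [16], and lower bounds for support size were carried over to distribution-free testing in [2].

Several general results concern neighboring questions. Testers with a constant number of non-adaptive queries can be converted into testers with $n^{1-\Omega(1)}$ samples, over fixed finite alphabets [11, 8]. Theorem 1.2 goes in the opposite direction, from samples to local structure. Blais and Yoshida [3] characterize testability with a constant number of uniform samples. Hereditary permutation properties are testable with constantly many queries in the Kendall tau and rectangular distances [12, 9]. Those distances barely register local disorder, which is the source of the exponents studied here.

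### 1.4 Organization

Section 2 contains preliminaries, and Section 3 introduces grids. We prove Theorem 1.1 in Section 4, and Theorems 1.2 and 1.3 in Section 5. The lower bounds and the comparisons between the models appear in Appendix A. Theorem 1.4 is proved in Appendix B.

## 2 Preliminaries: witnesses, packings and samples

Throughout, $\mathcal P$ is a proper order property, and $\pi\notin\mathcal P$ is a fixed sequence with distinct entries. We refer to the indices of $\sigma$ as *points*. A set of points is *consistent* if it is not a witness. Subsets of consistent sets are consistent.

For a nonnegative weight function $w$ on $[n]$, let $\mathrm{del}(w)$ be the minimum of $w([n]\setminus A)$ over consistent sets $A$. This quantity is homogeneous in $w$, and $\mathrm{del}(w+w')\ge\mathrm{del}(w)+\mathrm{del}(w')$.

If $A$ is consistent, then $\sigma_{|A}$ extends to a member of $\mathcal P$ of length $n$, by repeating entries. In particular, a one-sided error tester must accept every consistent sample. This gives the following.

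**Observation 2.1.** *The pair $(\sigma,p)$ is $\epsilon$-far if and only if $\mathrm{del}(p)>\epsilon$. The number $s_1(n,\epsilon)$ is the least $s$ such that, for every $\epsilon$-far pair of length $n$, a sample of size $s$ is a witness with probability at least $2/3$. The same holds for $s_U$, with $p$ uniform.*

By deleting or adding entries of weight zero, we see that $s_1(n,\epsilon)$ samples suffice whenever $p$ has support size at most $n$. The exponent of $s_1$ is at most $1$. Indeed, in an $\epsilon$-far pair the points of weight at least $\epsilon/n$ form a witness, and $O((n/\epsilon)\log 2n)$ samples find them all.

A *Poisson sample of rate $s$* contains each point $x$ independently $\mathrm{Poi}(sp(x))$ times. If it is a witness with probability at least $3/4$, then by Markov's inequality an ordinary sample of size $\lceil12s\rceil$ is a witness with probability at least $2/3$.

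Let $E$ be a family of nonempty sets of points. A *packing* of $E$ is a function $y:E\to\mathbb R_{\ge0}$ such that $\sum_{e\ni x}y_e\le p(x)$ for every $x$. Its *value* is $\sum_e y_e$, and it *uses* the sets with $y_e>0$.

**Claim 2.2.** *Suppose that the sets in $E$ have size at most $\ell$. There is a packing of some value $\rho$ that uses at most $n$ sets, together with a set $D$ that meets every member of $E$ and satisfies $p(D)\le\ell\rho$. If $p$ is uniform, the packing uses exactly $\rho n$ sets.*

**Proof.** Start from $y=0$, and call a point saturated when its constraint is tight. While some $e$ has no saturated point, increase $y_e$ until it has one. Every round saturates a new point, and we let $D$ be the final set of saturated points. For uniform $p$, every round sets $y_e=1/n$. ∎

**Claim 2.3.** *Let $y$ be a packing of value $\rho>0$ that uses at most $m$ sets, and let $r\ge1$. There is a distribution $\nu$ on these sets with the following property. Choose any subsets $e'\subseteq e$ with $|e'|\le r$. Then a Poisson sample $Q$ of rate $s=2m^{1-1/r}/\rho$ can be coupled with a random variable $Y\in E\cup\{\bot\}$ such that, for every set $e$ used by $y$,*
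$$Y=e\ \Longrightarrow\ e'\subseteq Q,\qquad\text{and}\qquad\Pr[Y=e]\ge2^{-r-2}\nu(e).$$

**Proof.** Discard the sets with $y_e<\rho/(2m)$. At least half of the value remains. Let $\nu$ be proportional to $y$ on the remaining sets, so that $\nu(e)\le2y_e/\rho$.

Since $y$ is a packing, we can assign occurrences of each $x$ in $Q$ to the sets $e\ni x$ so that the resulting counts are independent, with laws $\mathrm{Poi}(sy_e)$. Let $\mathcal E_e$ be the event that every point of $e'$ has an occurrence assigned to $e$. These events are independent. For a remaining set we have
$$(sy_e)^r\ge s^ry_e\left(\frac{\rho}{2m}\right)^{r-1}=\frac{2y_e}{\rho}.$$
Hence $\Pr[\mathcal E_e]\ge2^{-r}\min\{1,sy_e\}^r\ge q_e$, where $q_e=2^{-r}y_e/\rho$.

Using independent coins, shrink each $\mathcal E_e$ to an event of probability exactly $q_e$. Put $Y=e$ if the event of $e$ is the only one that occurs, and $Y=\bot$ otherwise. As $\sum_e q_e\le1/2$, we get $\Pr[Y=e]\ge q_e/2\ge2^{-r-2}\nu(e)$. ∎

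**Fact 2.4** (Marcus and Tardos [13]). *There is a constant $c_\pi\ge1$ such that every $M\times M$ zero-one matrix with more than $c_\pi M$ ones has $|\pi|$ ones, in distinct rows and distinct columns, that form the pattern $\pi$.*

## 3 Definitions and observations for grids

Fix $(\sigma,p)$ and an integer $r\ge1$. In this section and the next we discard points of weight zero. A *scale* is a power of two $N\ge2$.

**Definition 3.1.** A position $x$ is *pinned* at scale $N$ if the interval $(\,p([x-1]),\,p([x])\,]$ contains a multiple of $1/N$. Every pinned position forms a *pinned column*. Every maximal interval of other positions forms a *free column*.

*Pinned rows* and *free rows* are defined in the same way from the ordered set of distinct values, where a value $v$ has weight $p(\{x:\sigma_x=v\})$. We identify a row with the set of points whose values lie in it. A *line* is a row or a column, and a *cell* is a nonempty intersection of a row and a column.

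The following facts are immediate. For the first, note that the last position and the largest value are always pinned.

**Observation 3.2.** *At scale $N$:*

1. *There are at most $N$ pinned columns and at most $N$ free columns. The same holds for rows.*
2. *Every free line has weight less than $1/N$.*
3. *Every line is a union of cells of any scale $N'\ge N$.*

**Definition 3.3.** Two distinct points are *linked* at scale $N$ if they lie in a common free line. The *clusters* of a set $Q$ are the connected components of the graph of links on $Q$. The set $Q$ is *$N$-scattered* if each of its clusters has at most $r$ points. A set is *$N$-safe* if all its $N$-scattered subsets are consistent.

Subsets of safe sets are safe. Different clusters of a set occupy different columns. Thus an $N$-scattered set has at most $2N$ clusters and at most $2rN$ points.

**Definition 3.4.** A *piece* is a nonempty set of at most $r$ points that is connected by links. The *type* of a piece $\{x_1<\dots<x_t\}$ consists of the list of the cells of $x_1,\dots,x_t$, together with the order-isomorphism class of $\sigma_{x_1},\dots,\sigma_{x_t}$.

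The next observation is the recombination principle of [15], adapted to weights and ties.

**Observation 3.5.** *Let $Q$ be $N$-scattered. Form $Q'$ by replacing each cluster of $Q$ with any piece of the same type. Then $\sigma_{|Q'}$ and $\sigma_{|Q}$ are order-isomorphic.*

To verify this, note that the type preserves all comparisons within a cluster. Two points from different clusters lie in different columns, so their cells determine which comes first. They lie either in different rows or in the same pinned row. In both cases their cells determine the comparison of their values.

**Observation 3.6.** *If a distribution gives weight at most $b$ to every free line of scale $N$, then a sample of size $s$ from it fails to be $N$-scattered with probability at most $s^{r+1}(2rb)^r$.*

Indeed, if there is a large cluster, then some $r+1$ draws can be ordered so that each one after the first lies in a free line through an earlier one. There are at most $s^{r+1}$ ordered choices of draws. At each of the $r$ steps there are at most $2r$ such lines.

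## 4 The upper bound for general proper order properties

In this section we prove Theorem 1.1. Until Section 4.3, we assume that
$$s_1(n,\epsilon)\le C(\epsilon)\,n^\beta\quad\text{for all }n\text{ and }\epsilon\in(0,1),\qquad\text{where }0\le\beta<\frac r{r+1},\tag{1}$$
and $C(\epsilon)\ge1$ is an arbitrary function. Fix $\delta>0$ such that $\kappa=r-(1+\delta)(r+1)\beta$ is positive, and put
$$G(\eta)=\big(2rC(\eta)/\eta\big)^{(2r+1)/\kappa}.$$
Hidden constants may depend on $\pi$, $r$, $\beta$ and $\delta$.

### 4.1 Structural claims

The first claim is the only place where the assumed tester is used.

**Claim 4.1.** *Let $\eta\in(0,1)$, let $N\ge G(\eta)$, and let $A$ be $N$-safe. Suppose that a weight function $w$ is supported on at most $N^{1+\delta}/\eta$ points of $A$, has total weight at most $1$, and gives weight at most $1/N$ to every free line of scale $N$. Then $\mathrm{del}(w)\le\eta$.*

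**Proof.** Suppose that $\mathrm{del}(w)>\eta$. The total weight $W$ then lies in $(\eta,1]$. The distribution $q=w/W$ satisfies $\mathrm{del}(q)>\eta$, and gives weight at most $1/(\eta N)$ to every free line.

By (1), a sample from $q$ of some size $s\le C(\eta)(N^{1+\delta}/\eta)^\beta$ is a witness with probability at least $2/3$. By Observation 3.6, the same sample fails to be $N$-scattered with probability at most
$$s^{r+1}\left(\frac{2r}{\eta N}\right)^r\le C(\eta)^{r+1}(2r)^r\eta^{-(2r+1)}N^{-\kappa}\le(2r)^{-(r+1)}\le\frac14.$$
So $A$ contains an $N$-scattered witness, contradicting its safety. ∎

Given a permitted loss $\lambda\in(0,1)$, define
$$\Delta=\lceil8c_\pi/\lambda\rceil,\qquad T=(2r^3\Delta)^r,\qquad\eta=\frac{\lambda}{4c_\pi|\pi|rT},\qquad F(\lambda)=G(\eta).\tag{2}$$
Note that $\eta=\Theta(\lambda^{r+1})$.

A set is *$\pi$-free* if it contains no *copy of $\pi$*, that is, no subset whose subsequence is order-isomorphic to $\pi$. A safe set need not be $\pi$-free, since $\pi$ may be longer than $r$. It is, however, nearly so.

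**Claim 4.2.** *If $N\ge F(\lambda)$ and $A$ is $N$-safe, then $A$ can be made $\pi$-free by deleting weight at most $\lambda$.*

**Proof.** Apply Claim 2.2 to the copies of $\pi$ in $A$. We obtain a packing $y$ of value $\rho$, and a set of weight at most $|\pi|\rho$ that meets all copies. As $|\pi|\eta\le\lambda$, it suffices to show that $\rho\le\eta$.

Consider the linear forms $\sum_e y_e$ and $\sum_e y_e|e\cap L|$, where $L$ ranges over the free lines. There are at most $2N+1$ of them. By Carathéodory's theorem for cones, some $y'\ge0$ with at most $2N+1$ nonzero entries gives all these forms the same values as $y$.

Put $w(x)=\sum_{e\ni x}y'_e$. The support of $w$ has size at most $3|\pi|N\le N/\eta$. Its total weight is $|\pi|\rho\le1$, and $w(L)\le p(L)<1/N$ for every free line $L$. Claim 4.1 gives $\mathrm{del}(w)\le\eta$.

The complement of a consistent set meets every copy of $\pi$. Therefore $\mathrm{del}(w)\ge\sum_e y'_e=\rho$. ∎

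We now pass from one scale to a polynomially finer one.

**Claim 4.3.** *Let $N\ge F(\lambda)$, and let $A$ be $N$-safe and $\pi$-free. Let $N'$ be a scale with $N\le N'\le2N^{1+\delta}$. Then $A$ can be made $N'$-safe by deleting weight at most $\lambda$.*

**Proof.** Lines, cells, pieces and types refer to scale $N'$ unless stated otherwise.

*Stage I: bounding the number of types.* By Fact 2.4, the set $A$ meets at most $2c_\pi N'$ cells. Delete every free line in which $A$ meets more than $\Delta$ cells. There are at most $4c_\pi N'/\Delta$ such lines, so their total weight is at most $4c_\pi/\Delta\le\lambda/2$. Let $A_1$ be the remainder, and let $\mathcal T$ be the set of types of pieces contained in $A_1$.

Every cell $Z$ appears in at most $T$ types of $\mathcal T$. To see this, list the points of a piece, starting in $Z$, so that each later point is linked to an earlier one. There are at most $r$ choices for the size, and at most $2r\Delta$ choices for each later cell. There are at most $r^r$ choices for the order of the positions, and at most $r^r$ for the order of the values. The product is at most $T$. It follows that
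$$|\mathcal T|\le2c_\pi N'T\le4c_\pi TN^{1+\delta}.$$

*Stage II: testing the representatives.* For each $\theta\in\mathcal T$, choose a piece $X_\theta\subseteq A_1$ of type $\theta$. Let $Z_\theta$ be a cell of least $p$-weight among the cells of $\theta$. Define
$$w(x)=\frac1{rT}\sum_{\theta:\ x\in X_\theta}p(Z_\theta).$$
The support of $w$ is $X=\bigcup_\theta X_\theta$, which has at most $r|\mathcal T|\le N^{1+\delta}/\eta$ points.

A cell $Z$ appears in at most $T$ types, and each contributes at most $r\cdot p(Z)/(rT)$ to $w(Z)$. Hence $w(Z)\le p(Z)$. By Observation 3.2, $w$ has total weight at most $1$, and gives weight less than $1/N$ to every free line of scale $N$. Claim 4.1 therefore provides a set $D$ such that $w(D)\le\eta$ and $X\setminus D$ is consistent.

*Stage III: transferring the deletion.* Call $\theta$ *bad* if $X_\theta$ meets $D$. Obtain $A'$ from $A_1$ by deleting the cell $Z_\theta$ for every bad $\theta$. The deleted weight is at most
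$$\sum_{\theta\text{ bad}}p(Z_\theta)\le rT\,w(D)\le rT\eta\le\lambda/2.$$

Let $Q\subseteq A'$ be $N'$-scattered. No cluster of $Q$ has a bad type, since a piece of type $\theta$ has a point in $Z_\theta$. Replacing each cluster by the representative of its type thus gives a subset of the consistent set $X\setminus D$. By Observation 3.5, $Q$ is consistent. Hence $A'$ is $N'$-safe. ∎

Each application of Claim 4.3 returns a subset of the original sequence, with its original weights. The losses at different scales therefore add, and are not multiplied by the factor $rT$.

**Lemma 4.4.** *Let $(\sigma,p)$ be $\epsilon$-far and of length at most $n$. Let $N_0$ be a scale, and let $N_{j+1}$ be the least scale that is at least $N_j^{1+\delta}$. Let $J$ be the first index with $N_J\ge4n/\epsilon$. Suppose that there are $\lambda_0,\dots,\lambda_J\in(0,1)$ with*
$$N_j\ge F(\lambda_j)\quad\text{for all }j\le J,\qquad\sum_{j=0}^J\lambda_j\le\epsilon/8.$$
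*Then every set of weight at least $1-\epsilon/2$ contains an $N_0$-scattered witness.*

**Proof.** Otherwise some set of weight at least $1-\epsilon/2$ is $N_0$-safe. Apply Claim 4.2 to it with $\lambda_0$. Then apply Claim 4.3 with $\lambda_0,\dots,\lambda_{J-1}$ in turn. After deleting weight at most $\epsilon/4$, we obtain an $N_J$-safe set.

Next delete all points of weight less than $1/N_J$, at a further cost of at most $\epsilon/4$. No remaining point lies in a free line of scale $N_J$. The remaining set is thus $N_J$-scattered, and so it is consistent. Its weight is at least $1-\epsilon$, which contradicts $\mathrm{del}(p)>\epsilon$. ∎

### 4.2 A probabilistic claim: sampling a witness piece by piece

**Claim 4.5.** *Suppose that $\sigma$ has length at most $n$, and that every set of weight at least $1-\epsilon/2$ contains an $N$-scattered witness. Then a sample of size $O(N^{2r+1}n^{1-1/r}/\epsilon)$ is a witness with probability at least $2/3$.*

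**Proof.** The number $M$ of types at scale $N$ is $O(N^{2r})$. For each type, apply Claim 2.2 to the family of all pieces of that type. Call the type *rare* if the resulting packing has value less than $\epsilon/(2rM)$.

Delete the sets $D$ supplied by Claim 2.2 for all rare types. This removes weight at most $\epsilon/2$, and leaves no piece of a rare type. The remainder contains an $N$-scattered witness $Q$, which has at most $2N$ clusters.

Fix one cluster of $Q$. Apply Claim 2.3 to the packing of its type, with $e'=e$. A Poisson sample of rate $4rMn^{1-1/r}/\epsilon$ contains a piece of that type with probability at least $2^{-r-2}$. With $O(\log N)$ repetitions, we find such a piece for every cluster of $Q$ with probability at least $3/4$. By Observation 3.5, these pieces together form a witness. ∎

### 4.3 Putting the claims together

**Proof of Theorem 1.1.** Let $\alpha$ be the exponent of $s_1$, and suppose that $\alpha<1$. Let $r\ge1$ be the least integer with $\alpha<r/(r+1)$. Then $\alpha\ge1-1/r$. Choose $\beta\in(\alpha,r/(r+1))$, so that (1) holds for some function $C$.

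Fix $\epsilon$ and $\zeta>0$, and let $N_0$ be the least scale that is at least $n^\zeta$. In Lemma 4.4 we have $N_j\ge n^{\zeta(1+\delta)^j}$. For $n\ge4/\epsilon$, it follows that $J\le J_0$, where $J_0$ depends only on $\zeta$ and $\delta$.

Take all $\lambda_j$ equal to $\epsilon/(8(J_0+1))$. The number $F(\lambda_j)$ does not depend on $n$, so the hypotheses of Lemma 4.4 hold for all large $n$. Claim 4.5 gives
$$s_1(n,\epsilon)=O\big(n^{1-1/r+(2r+1)\zeta}/\epsilon\big)$$
for all large $n$. Since $\epsilon$ and $\zeta$ were arbitrary, $\alpha=1-1/r$.

Clearly $s_2\le s_1$ and $s_U\le s_1$. Claims A.3 and A.4 show that the exponents of $s_2$ and $s_U$ are not smaller than $\alpha$. Claim A.5 shows that all the listed values occur. ∎

## 5 The upper bound for properties with bounded witnesses

In this section we prove Theorems 1.2 and 1.3. The following lemma connects the Helly number to sampling.

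**Lemma 5.1.** *Let $h=h(\mathcal P)$ be finite. Suppose that every set of weight at least $1-\epsilon/2$ contains a witness of size at most $\ell$. Then a sample of size $O(n^{1-1/h}/\epsilon)$ is a witness with probability at least $2/3$. For uniform $p$, size $O(n^{1-1/h}/\epsilon^{1/h})$ suffices. The constants depend only on $\mathcal P$ and $\ell$.*

**Proof.** Apply Claim 2.2 to the witnesses of size at most $\ell$. A set that meets all of them has weight more than $\epsilon/2$, so the packing has value $\rho>\epsilon/(2\ell)$. Let $m$ be the number of sets it uses, and let $\nu$ be given by Claim 2.3 with $r=h$. Let $R$ be the number corresponding to $\ell$ in the definition of $h$.

For $I\subseteq[\ell]$, write $e^I$ for the points of $e$ whose ranks from the left belong to $I$. For any witnesses $e_1,\dots,e_R$ of size at most $\ell$, there are sets $I_1,\dots,I_R$ of size at most $h$ such that $\bigcup_i e_i^{I_i}$ is a witness. There are at most $2^{\ell R}$ possibilities for $(I_1,\dots,I_R)$. So one fixed choice works with probability at least $2^{-\ell R}$ when the $e_i$ are drawn independently from $\nu$.

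Take $R$ independent Poisson samples of rate $2m^{1-1/h}/\rho$. Apply Claim 2.3 to the $i$-th sample with $e'=e^{I_i}$. The union of the samples is a witness with probability at least $2^{-(h+2)R}\cdot2^{-\ell R}$. A number of repetitions depending only on $\mathcal P$ and $\ell$ raises this probability to $3/4$.

The total rate is $O(m^{1-1/h}/\rho)$. The two bounds follow because $m\le n$ in general, and $m=\rho n$ for uniform $p$. ∎

**Proof of Theorem 1.2.** We may assume that $\gamma<1$. Apply Claim A.3 with $d$ large enough that $(1-\gamma)(1+1/d)<1$. This gives (1) for some $r$ and $\beta$, with $C(\epsilon)\le2^{\mathrm{poly}(1/\epsilon)}$.

Set $\lambda_j=\epsilon/(16(j+1)^2)$, so that $\sum_{j\ge0}\lambda_j<\epsilon/8$. By (2), there is a constant $a$ such that
$$\log F(\lambda_j)\le a\,\big((j+1)/\epsilon\big)^a.$$
On the other hand, $\log N_j\ge(1+\delta)^j\log N_0$. The ratio $(j+1)^a/(1+\delta)^j$ is bounded. Hence some scale $N_0\le2^{\mathrm{poly}(1/\epsilon)}$, independent of $n$, satisfies $N_j\ge F(\lambda_j)$ for every $j$.

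By Lemma 4.4, every $\epsilon$-far pair has an $N_0$-scattered witness in the support of $p$. This witness has at most $2rN_0$ points. If the dependence on $1/\epsilon$ is polynomial, then $\log F(\lambda_j)=O(\log((j+2)/\epsilon))$, and $N_0=\mathrm{poly}(1/\epsilon)$ suffices. This proves the first item.

For the second item, Claim A.2 shows that $h$ is finite and gives the lower bounds. Lemma 4.4 supplies the hypothesis of Lemma 5.1, with $\ell=2rN_0$, and that lemma gives the upper bounds. ∎

**Proof of Theorem 1.3.** Let $\ell$ be the largest length of a forbidden pattern. Every witness contains a witness of size at most $\ell$. Thus $h\le\ell$, and it suffices to consider this one value of $\ell$ in the definition of $h$. The stated bounds follow from Lemma 5.1 and Claim A.2.

It remains to compute $h$. Fix $r$. Call a list $B_1,\dots,B_R$ of witnesses of size at most $\ell$ an *obstruction* if every selection of at most $r$ points from each is consistent. Then $h>r$ exactly when there are obstructions of every length.

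Color a pair $i<j$ by the sizes of $B_i$ and $B_j$, and by the outcomes of all comparisons of positions and of values among their points, listed from left to right within each set. By Ramsey's theorem, there is a computable $R_0$ such that every obstruction of length $R_0$ contains a monochromatic obstruction of length $\max\{\ell,3\}$.

Given such a monochromatic obstruction, construct a list of any length by prescribing its color for every pair $i<j$. The prescribed comparisons are transitive, because transitivity involves at most three of the sets. Points with equal positions have equal values. So the new list is realized in some sequence.

A forbidden pattern inside a selection from the new list uses at most $\ell$ of its sets. It would therefore occur in a selection from the monochromatic obstruction, which is impossible. Hence the new list is an obstruction.

We conclude that $h>r$ if and only if there is an obstruction of length $R_0$. This can be decided by examining the finitely many order-isomorphism classes of sequences of length at most $\ell R_0$. ∎

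## A The lower bounds

One lemma yields both the tight two-sided lower bound and the comparison of $s_1$ with $s_2$.

**Lemma A.1.** *For every integer $d\ge1$ there is a $c\in(0,1)$ with the following property. Let $\sigma$ have length $n$, and let $z$ be a point. Let $\mu_1,\dots,\mu_R$ be distributions with $\mathrm{del}(\mu_i)\ge\eta>0$, where $R\ge1/c$. Suppose that $z$, together with $d$ independent draws from each $\mu_i$, forms a consistent set with probability at least $0.95$. Then for every $\epsilon\le c\eta$,*
$$s_2(n,\epsilon)\ge c\,\eta\,R^{d/(d+1)}/\epsilon.$$

**Proof.** For a distribution $\mu$, let $\mu^{[j]}$ be the empirical distribution of $j$ independent draws from $\mu$. Let $\Lambda_j$ be the law of $d$ draws from $\mu^{[j]}$, averaged over $\mu^{[j]}$.

To generate $\Lambda_j$, assign $d$ independent uniform labels from $[j]$, and use one draw from $\mu$ for each distinct label. The labels induce a given partition of $[d]$ into $b$ blocks with probability
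$$j^{-(d-b)}\prod_{i=1}^{b-1}(1-i/j).$$
This is a polynomial of degree at most $d-1$ in $1/j$. Its value at $0$ is $1$ if $b=d$, and $0$ otherwise. Lagrange interpolation at the nodes $1,1/2,\dots,1/d$ therefore gives numbers $a_1,\dots,a_d$, depending only on $d$, such that
$$\sum_ja_j=1,\qquad\sum_ja_j\Lambda_j=\mu^{\otimes d}.$$

Write $a_j^+$ and $a_j^-$ for the positive and negative parts of $a_j$. Let $a=\sum_ja_j^+=1+\sum_ja_j^-$ and $c=1/(24a)$. We choose a random distribution $\tilde\mu$ in one of two ways:

- **Yes:** take $\tilde\mu=\mu^{[j]}$ with probability $a_j^+/a$.
- **No:** take $\tilde\mu=\mu$ with probability $1/a$, and $\tilde\mu=\mu^{[j]}$ with probability $a_j^-/a$.

Any $d$ or fewer draws from $\tilde\mu$ have the same joint law in the two cases.

Generate $\tilde\mu_1,\dots,\tilde\mu_R$ independently from $\mu_1,\dots,\mu_R$, all by the Yes rule or all by the No rule. Put $\xi=4a\epsilon/\eta\le1$ and
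$$p=(1-\xi)\mathbf 1_z+\frac\xi R\sum_{i=1}^R\tilde\mu_i.$$

In the Yes case, the support of $p$ is consistent with probability at least $0.95$. When it is, $\sigma$ agrees on this support with a member of $\mathcal P$. So a tester accepts with probability at least $0.95\cdot\frac23>0.63$.

In the No case, a Chernoff bound shows that at least $R/(2a)$ indices satisfy $\tilde\mu_i=\mu_i$, except with probability $e^{-R/(8a)}<0.05$. When this happens, $\mathrm{del}(p)\ge\xi\eta/(2a)=2\epsilon$. So a tester accepts with probability less than $0.39$.

Suppose that the tester takes $s\le R^{d/(d+1)}/(5\xi)$ samples. Generate each sample by first choosing a component of $p$. Some $\tilde\mu_i$ is chosen more than $d$ times with probability at most $R(s\xi/R)^{d+1}\le1/25$. Conditioned on any other sequence of components, the sample has the same law in both cases. This contradicts the gap between the acceptance probabilities. Hence $s>\eta R^{d/(d+1)}/(20a\epsilon)$. ∎

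The next claim extends the construction from disjoint descents in [17].

**Claim A.2.** *Let $r$ be an integer with $1\le r\le h(\mathcal P)$. For sufficiently large $n$ and sufficiently small $\epsilon$, we have $s_2(n,\epsilon)=\Omega(n^{1-1/r}/\epsilon)$. If also $\epsilon\ge1/n$, then $s_U(n,\epsilon)=\Omega(n^{1-1/r}/\epsilon^{1/r})$. The constants and thresholds depend only on $\mathcal P$ and $r$.*

**Proof.** Suppose first that $r\ge2$. Since $h>r-1$, there is an $\ell$ with the following property. For every $R$, some sequence has witnesses $B_0,\dots,B_R$ of size at most $\ell$ such that every selection of at most $r-1$ points from each is consistent. Restrict the sequence to the union of these witnesses, and fix $z\in B_0$.

For $s_2$, take $R=\lfloor n/\ell\rfloor-1$, and pad the sequence to length $n$ by repeating its last entry. Apply Lemma A.1 with $d=r-1$, $\eta=1/\ell$, and $\mu_i$ uniform on $B_i$.

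For $s_U$, take $R=\lfloor\epsilon n\rfloor+1$. Replace each point by one copy for every $i\in[R]$ such that $B_i$ contains it. This makes $B_1,\dots,B_R$ disjoint. Add copies of $z$ until the length is $n$, which is possible when $\epsilon<1/(2\ell)$. The resulting sequence is $\epsilon$-far under the uniform distribution.

A sample is consistent unless at least $r$ draws fall in one $B_i$ with $i\in[R]$. For a sample of size $s$, this has probability at most $R(s\ell/n)^r$. Hence $s=\Omega(n/R^{1/r})$.

For $r=1$, the uniform construction works with every $B_i$ equal to one copy of $\pi$. For $s_2$, give weight $2\epsilon$ to each entry of this copy except the first, and the remaining weight to the first. This pair is $\epsilon$-far when $\epsilon\le1/(2|\pi|)$. Distinguishing its distribution from the point mass on the first entry takes $\Omega(1/\epsilon)$ samples. ∎

**Claim A.3.** *For every $d\ge1$, with $c$ as in Lemma A.1,*
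$$s_1(n,\epsilon)=O_d\big(1+s_2(n,c\epsilon)^{1+1/d}\big).$$

**Proof.** Let $s=s_1(n,\epsilon)-1$. We may assume that $s$ is larger than a suitable constant depending on $d$. For some $\epsilon$-far pair $(\sigma,\mu)$, a sample of size $s$ is consistent with probability more than $1/3$. Such a sample contains $25$ independent samples of size $s'=\lfloor s/25\rfloor$. So a sample of size $s'$ is consistent with probability at least $3^{-1/25}>0.95$.

By averaging, we can fix its first draw to be some $z$ without decreasing this probability. Apply Lemma A.1 with $R=\lfloor(s'-1)/d\rfloor$, $\eta=\epsilon$, and every $\mu_i$ equal to $\mu$. This gives $s_2(n,c\epsilon)\ge R^{d/(d+1)}$. ∎

**Claim A.4.** *Let $M=\lceil2n/\epsilon\rceil$. Then $s_1(n,\epsilon)=O\big(1+\max_{m\le M}s_U(m,\epsilon/2)\big)$.*

**Proof.** Given an $\epsilon$-far pair $(\sigma,p)$, replace each entry $x$ by $\lfloor Mp(x)\rfloor$ copies. The new length $m$ lies in $[M/2,M]$.

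Suppose that deleting at most $\epsilon m/2$ entries makes the new sequence consistent. The original points with a surviving copy then form a consistent set. The other points have weight at most $(\epsilon m/2+n)/M\le\epsilon$, a contradiction. So the new sequence is $(\epsilon/2)$-far under the uniform distribution.

A uniform draw from it is a copy of $x$ with probability $p'(x)\le2p(x)$. Keep each draw $x$ from $p$ with probability $p'(x)/(2p(x))$. Each draw is then kept with probability $1/2$, and kept draws have law $p'$. Thus $O(1+s_U(m,\epsilon/2))$ draws from $p$ provide $2s_U(m,\epsilon/2)$ draws from $p'$ with probability at least $0.9$. These form a witness with probability at least $8/9$. ∎

**Claim A.5.** *Each of $0,\frac12,\frac23,\dots$ and $1$ is the exponent of a proper order property.*

**Proof.** The property of being constant has $h=1$: given two witnesses, take any point of the first and a point of the second with a different value. By Lemma 5.1, its exponent is $0$.

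Let $\omega$ be a permutation of length $r\ge2$ whose first entry exceeds its last. Concatenate many copies of $\omega$, placing each entirely above the previous one. Every subsequence whose first entry exceeds its last lies within a single copy. So a selection of at most $r-1$ points from each copy avoids $\omega$, and $\omega$-freeness has $h=r$. By Lemma 5.1 and Claim A.2, its exponent is $1-1/r$.

Finally, there is an infinite family of permutations none of which contains another [18]. After reversing all of them if necessary and passing to an infinite subfamily, we may assume that each has first entry larger than its last. Let $\mathcal P$ forbid this subfamily. The construction above, applied to any member $\omega$, gives $h(\mathcal P)\ge|\omega|$. Thus $h(\mathcal P)=\infty$, and by Claim A.2 the exponent is $1$. ∎

## B Proof of Theorem 1.4

**The class.** For each large $N$, let $V_N$ be a set of $N$ points, with these sets pairwise disjoint. Put $L=\lceil N^{2\beta-1}\rceil$ and $b=\lceil N/L\rceil$. For $i,j\in[L]$, let $E_{ij}$ be a list of $b$ independent uniformly random pairs from $V_N\times V_N$. We view each pair as a set of size at most two.

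Call $A\subseteq V_N$ *allowed* if for every $i$ there is a $j$ such that $A$ contains no pair of $E_{ij}$. Subsets of allowed sets are allowed. The following three statements hold with probability tending to one.

1. *Every allowed set misses more than $N/10$ points.* Fix one $j$ for each $i$, and a set $D$ of at most $N/10$ points. The chosen lists contain at least $N$ pairs, and $D$ meets all of them with probability at most $5^{-N}$. There are at most $L^L2^N=o(5^N)$ choices.

2. *A uniform sample of size $s=\lfloor\sqrt{NL}/2\rfloor$ is allowed with probability at least $1/2$.* A fixed set of at most $s$ points contains a pair of $E_{ij}$ with probability at most $bs^2/N^2\le1/2$. It therefore fails to be allowed with probability at most $L2^{-L}$. Average over the sample and apply Markov's inequality.

3. *Every $U\subseteq V_N$ contains at most $12L|U|^2/N+3|U|\log_2N$ of the listed pairs.* The expected number is at most $2L|U|^2/N$. A binomial variable reaches a value $t$ that is at least six times its mean with probability at most $2^{-t}$. So a nonempty $U$ fails with probability at most $N^{-3|U|}$, and we take a union bound.

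Fix such lists for every large $N$. Our class consists of the indicator functions of all allowed sets, on the domain $\bigcup_NV_N$. A sample is a witness exactly when its points labeled $1$ do not form an allowed subset of a single $V_N$.

**The lower bound.** Take the indicator function of $V_n$, with the uniform distribution on $V_n$. It is $1/10$-far by the first statement. By the second, a one-sided error tester needs $\Omega(n^\beta)$ samples.

**The upper bound.** Let $(f,p)$ be $\epsilon$-far, where $p$ has support size at most $n$. Let $w$ be the restriction of $p$ to $f^{-1}(1)$. Its total weight exceeds $\epsilon$.

If $w$ has weight more than $\epsilon/2$ outside every $V_N$, then $O(1/\epsilon)$ samples find points labeled $1$ in two different sets $V_N$. Otherwise, fix an $N$ for which this weight is at most $\epsilon/2$. Let $\tau_{ij}$ be the least $w$-weight of a set that meets all pairs of $E_{ij}$. Deleting one such set for each $i$ leaves an allowed subset of $V_N$. Therefore
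$$\sum_i\min_j\tau_{ij}>\epsilon/2.\tag{3}$$

In particular, for some $i$ we have $\tau_{ij}>\epsilon/(2L)$ for every $j$. Claims 2.2 and 2.3 concern only families of sets, and we apply them to $E_{ij}$, with capacities $w\le p$. They give a packing of value more than $\epsilon/(4L)$ that uses at most $b$ pairs. A Poisson sample of rate $O(\sqrt b\,L/\epsilon)$ thus contains a pair of $E_{ij}$ labeled $1$ with constant probability. Repeating $O(\log L)$ times finds such a pair for every $j$. So $O(N^\beta\log N/\epsilon)$ samples suffice.

It remains to bound $N$ in terms of $n$. Let $U_t=\{x\in V_N:w(x)>t\}$, and let $e(U_t)$ be the number of listed pairs inside $U_t$. Then $|U_t|\le n$ and $\int_0^\infty|U_t|\,dt\le1$. Taking the lighter point of each pair bounds $\tau_{ij}$ from above. Together with (3) and the third statement, this gives
$$\frac\epsilon2<\frac1L\sum_{i,j}\ \sum_{(x,y)\in E_{ij}}\min\{w(x),w(y)\}=\frac1L\int_0^\infty e(U_t)\,dt\le\frac{12n}N+\frac{3\log_2N}L.$$
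Hence either $N<48n/\epsilon$, or $L/\log_2N<12/\epsilon$. In the second case $N\le\mathrm{poly}(1/\epsilon)$. In both cases, $\mathrm{poly}(1/\epsilon)\,n^\beta\log(2n)$ samples suffice. ∎
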